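# How Low Can the Floor Go? Optimal Aggregation of Client Predictions in Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Distillation, clients learn from one another through their predictions on unlabeled public data. Kovalchuk et al. (2025) proved convergence up to an error floor that contains the bias of the aggregated teacher. We show that, for their aggregation rules, this floor can stay positive even when every client is Bayes optimal. We then remove this residual error and determine the best possible floor.

Let $\delta$ be the clients' average excess risk on their own distributions. Under label shift, with public inputs from the pooled distribution, a corrected logit average reaches the stationarity floor $G^2\delta/\kappa$. Under the Polyak–Łojasiewicz (PL) condition it reaches the loss floor $G^2\delta/(2\mu_F\kappa)$. Here $G$ bounds the score of the model and $\kappa$ measures the overlap of the label histograms. As $\delta\to0$, both floors are optimal among prediction-based methods, **including the constant**. A second, spectral rule covers arbitrary heterogeneity. Neither rule estimates a density. Both require each pair of classes to share a client, and we show that this condition is necessary.

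## 1 Introduction

Federated Distillation (FD) replaces the exchange of parameters by an exchange of predictions (Li and Wang, 2019; Lin et al., 2020). A server merges the clients' predictions on public inputs into a teacher, and the clients fit that teacher. Merging is hard under class mismatch, because many public inputs come from classes that a given client has never seen.

Kovalchuk et al. (2025) analyze the fitting stage as biased SGD on the supervised objective $F$. Their main result gives the floor $\zeta^2/(1-m)$ for $\mathbb E\|\nabla F\|^2$, and the floor $\zeta^2/(2\mu_F(1-m))$ for the loss under PL, with

$$
\zeta^2=(1+\alpha)G^2\varepsilon_{\rm teach}+(1+1/\alpha)b^2,\qquad 
\varepsilon_{\rm teach}\le B_w^2+\text{a variance term}.
$$

The constants $m,b$ describe how well public distillation aligns with $F$, and $\alpha$ is a free parameter. The term $B_w^2$ is the squared bias of the teacher. It is an input to their theorem, and no aggregation rule is shown to make it small. Their result therefore does not say whether good local training leads to a good global model.

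We answer this question with matching upper and lower bounds. Our contributions are as follows.

1. We introduce two aggregation rules that use only predictions and label histograms (Section 3).
2. We prove convergence with the same optimization terms as before, but with $B_w^2$ eliminated. Under label shift the aggregation floor is proportional to the local excess risk, and it can vanish over rounds. Averaging and uncertainty weighting do not have this property (Sections 4.1–4.3).
3. We prove that our floor is optimal to leading order for every collection of label histograms under label shift. Under arbitrary heterogeneity and small overlap, it is optimal up to an absolute constant (Section 4.4).

## 2 Related Work

We review guarantees for FD, then earlier ways of merging partial classifiers, and finally the tools we borrow.

**Federated Distillation.** The closest work is Kovalchuk et al. (2025). They study uniform averaging (AVG) and two rules, UWA and sUWA, that weight a client by an estimated density of its logits. Dubey and Huo (2026) prove matching rates for quantized logit averaging, with main results for identically distributed clients. Ye et al. (2026) handle label skew by adding an "unknown" class to local training.

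Weighting clients by their *input* densities is known to transfer local risk to the ensemble without loss (Mansour et al., 2008; Jang et al., 2025). Implementing those weights requires density ratios on the input space, which Jang et al. learn with client discriminators. We determine what is achievable without this information.

**Merging partial classifiers.** Pairwise coupling recovers class probabilities from binary classifiers (Hastie and Tibshirani, 1998; Wu et al., 2004). Spectral methods solve a related problem in ranking (Negahban et al., 2017). Vongkulbhisal et al. (2019) view classifiers on different label sets as conditionals of one distribution. They show that this distribution minimizes their fitting objective when the conditionals are exact. We share their viewpoint.

Ahn et al. (2020) consider hard-label experts that never err on familiar classes. They prove that perfect decoding is possible exactly when each pair of classes shares an expert. That is our condition $\omega>0$. Our results quantify it for inexact, mutually inconsistent probabilistic predictions.

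**Tools.** The descent argument is due to Ajalloeian and Stich (2020), in the expected form used by Kovalchuk et al. Improving incoherent forecasts by a Bregman projection is a classical idea (Csiszár, 1975; Predd et al., 2009), and our first rule is computed by an iteration in the style of Blahut (1972). We use the contraction coefficient of Dobrushin (1956), which is known to control the contraction of relative entropy (Cohen et al., 1993). Koehler et al. (2023) use related entropy inequalities to pass from conditional to joint error within a single model. Our eigenvector estimates follow the residual method of Davis and Kahan (1970), and our lower bound uses Le Cam's two-point method.

## 3 Setting and Method

There are $M$ clients with distributions $\mathcal P_i$, and $C\ge2$ classes. Draw a client $I$ uniformly and then $(X,Y)\sim\mathcal P_I$. Assume $\pi_y:=\mathbb P(Y=y)>0$ for every class. For a model $f(x,\theta)$ with values in the interior of the simplex, the objective is

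$$
F(\theta)=\mathbb E[-\log f_Y(X,\theta)],\qquad F^*=\inf_\theta F(\theta).
$$

Let $p^*(x)$ be the law of $Y$ given $X=x$, and let $q_i^*(x)$ be the same posterior under $\mathcal P_i$. For a well-specified model, $p^*$ is the reference predictor of Kovalchuk et al. We assume a well-specified model only in Corollary 4.4.

The label histograms determine the $M\times C$ matrix

$$
A_{iy}=\mathbb P(I=i\mid Y=y)=\frac{\mathcal P_i(Y=y)}{\sum_j\mathcal P_j(Y=y)},
$$

whose columns sum to one. Client $i$ holds the classes $\mathcal C_i=\{y:A_{iy}>0\}$. Scalar functions act on vectors entrywise, and unmarked norms are Euclidean.

### 3.1 Two-stage training

In **Stage 1**, client $i$ trains a possibly random predictor $q_i$ by any procedure. We require only that the probability vector $q_i(x)$ be positive on $\mathcal C_i$. In **Stage 2**, the server builds a teacher $p_{\rm agg}$. Each client then takes SGD steps $\theta_{t+1}=\theta_t-\gamma g_t$ on

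$$
J_{\rm agg}(\theta)=\mathbb E_{x\sim\mathcal P_{\rm pub}}\mathrm{KL}\big(p_{\rm agg}(x)\,\|\,f(x,\theta)\big).
$$

We call the public data *matched* if $\mathcal P_{\rm pub}$ is the law of $X$.

**Definition 3.1.** With $(I,X,Y)$ independent of Stage 1, the *local excess risk* and the *feature shift* are

$$
\delta=\mathbb E\,\mathrm{KL}\big(q_I^*(X)\,\|\,q_I(X)\big),\qquad 
\iota=\mathbb E\log\frac{\mathbb P(I\mid X,Y)}{A_{IY}}.
$$

Thus $\delta$ evaluates each client on its own distribution only. The quantity $\iota$ is the mutual information of $X$ and $I$ given $Y$. It is zero exactly under label shift.

**Definition 3.2.** The *overlap constants* are

$$
\omega=\min_{y\ne y'}\sum_i\min\{A_{iy},A_{iy'}\},\qquad 
\kappa=\inf_{r,h}\frac{Q(r,h)}{2\|h\|^2},\qquad 
Q(r,h)=\sum_y\frac{h_y^2}{r_y}-\sum_i\frac{(Ah)_i^2}{(Ar)_i}.
$$

The infimum is over positive probability vectors $r$ and nonzero vectors $h$ with $\sum_yh_y=0$.

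Lemma A.6 shows that $\omega\le\kappa\le2\omega$, with $\kappa=\omega$ when the nonzero entries of $A$ are equal. For example, suppose every set of $k$ classes is assigned equally often and labels are uniform within each client. In this *balanced design*, $\kappa=\omega=(k-1)/(C-1)$. Unless stated otherwise, we assume $\omega>0$.

### 3.2 CLA: Corrected Logit Averaging

For a public input $x$, write $q_{iy}$ for the entries of $q_i(x)$. The server proceeds as follows.

1. Compute $s_y=\sum_{i:A_{iy}>0}A_{iy}\log(q_{iy}/A_{iy})$.
2. Starting from any $z\in\mathbb R^C$, iterate $z\leftarrow s+A^\top\log(Ae^z)$.
3. Return $p_{\rm agg}(x)=\lim\operatorname{softmax}(z)$.

Each iteration costs $O(MC)$ operations and contracts by the factor $1-\omega$ (Section A.4). The correction restores the normalizing constants that each client's softmax discards. When all histograms agree, CLA is ordinary logit averaging.

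### 3.3 PWA: Perron-Weighted Averaging

Set $K_{iy}=\sqrt{A_{iy}q_{iy}}$. Since $\omega>0$, all entries of $K^\top K$ are positive. By Perron's theorem it has a unique positive unit top eigenvector $v$. The server returns

$$
p_{\rm agg}(x)=\sum_iw_i\,q_i(x),\qquad w_i=\frac{(Kv)_i^2}{\|Kv\|^2}.
$$

This is a probability-mixing rule in the sense of Kovalchuk et al. Unlike UWA, it scores each client using the predictions of all clients.

## 4 Theoretical Analysis

We bound the teacher error, convert the bounds into convergence rates, and then show that the resulting floor is optimal. Assumptions and complete proofs are in Appendix A.

### 4.1 Teacher error from local risk

Let $\varepsilon_{\rm teach}=\mathbb E\|p_{\rm agg}(X)-p^*(X)\|^2$.

**Lemma 4.1 (Teacher MSE).**

**(a)** Under label shift, CLA satisfies

$$\varepsilon_{\rm teach}\le\delta/\kappa\qquad\text{and}\qquad\mathbb E\,\mathrm{KL}\big(p^*(X)\|p_{\rm agg}(X)\big)\le\delta/\omega.$$

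**(b)** For arbitrary client distributions, PWA satisfies

$$\varepsilon_{\rm teach}\le4(\delta+\iota)/\omega.$$

**(c)** Under label shift and with pairwise independent predictors $q_i$, PWA also satisfies

$$
\varepsilon_{\rm teach}\le\frac{10}{\omega^2}\big(4B_{\rm loc}^2+\chi_A\delta\big),
$$

where $\chi_A=\max_{i,y}A_{iy}$ and $B_{\rm loc}^2=\frac1M\sum_i\mathbb E_{x\sim\mathcal P_i}\big\|\mathbb E\sqrt{q_i(x)}-\sqrt{q_i^*(x)}\big\|^2$.

None of these bounds requires bounded logits or a lower bound on $p^*$. Part (c) retains the variance reduction of averaging, since $\chi_A=C/(kM)$ in the balanced design. Its bias term compares each client with its *own* posterior, so it does not include the gap between $q_i^*$ and $p^*$.

**Proof sketch.** CLA minimizes a convex function whose value at $p^*(x)$ is the local excess risk at $x$. The Hessian of this function is $Q$. For PWA, the same risk and the feature shift bound the quadratic form of $H=\mathrm{Id}-K^\top K$ at $\sqrt{p^*(x)}$. The main step is to show that the two smallest eigenvalues of $H$ sum to at least $\omega$, however inconsistent the predictions are.

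### 4.2 Averaging and uncertainty weighting

Call a mixing rule *self-scored* if $w_i(x)\propto\varphi_i(q_i(x))$ for positive functions $\varphi_i$. These functions may depend on the entire data distribution. In all our examples, a client's logits are a function of its probability vector. AVG, UWA and sUWA are then self-scored, for every density model and finite temperature.

**Proposition 4.2 (A floor with perfect clients).** There is a problem with $M=C=3$, $\omega=1/2$ and $\delta=\iota=0$ on which every self-scored rule has $\varepsilon_{\rm teach}\ge c_0:=1/(7\cdot54^2)$. With matched public data and a model with free logits at each input, every stationary point of $J_{\rm agg}$ has $F-F^*\ge c_0$.

Both CLA and PWA return $p^*$ exactly on this problem. A sharper analysis of the earlier rules therefore could not give the guarantees below.

### 4.3 Convergence rates

**Theorem 4.3 (Convergence with a floor set by local risk).** Let $F$ be $L_F$-smooth, let the gradient noise be at most $\nu^2$, and let the score energy be at most $G^2$ (Assumptions A.1–A.3). Use CLA or PWA, and let $\mathcal E$ be any applicable bound on $\varepsilon_{\rm teach}$ from Lemma 4.1.

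- For matched public data, set $m=0$ and $\zeta^2=G^2\mathcal E$.
- Otherwise, let Assumption A.4 hold with constants $R,c,b$. Fix $\alpha>c/(1-c)$, and set $m=(1+1/\alpha)c$ and $\zeta^2=(1+\alpha)RG^2\mathcal E+(1+1/\alpha)b^2$.

Let $\gamma\le1/L_F$ and $\Delta=\mathbb EF(\theta_0)-F^*$. For $\theta_{\rm out}$ uniform on $\theta_0,\dots,\theta_{T-1}$,

$$
\mathbb E\|\nabla F(\theta_{\rm out})\|^2\le\frac{1}{1-m}\Big(\frac{2\Delta}{\gamma T}+L_F\gamma\nu^2+\zeta^2\Big).\tag{1}
$$

If $F$ also satisfies PL with constant $\mu_F$, then

$$
\mathbb E[F(\theta_T)-F^*]\le\big(1-\gamma\mu_F(1-m)\big)^T\Delta+\frac{L_F\gamma\nu^2+\zeta^2}{2\mu_F(1-m)}.\tag{2}
$$

In particular, under label shift and with matched public data, the floors of CLA are

$$
\frac{G^2\delta}{\kappa}\quad\text{in (1)}\qquad\text{and}\qquad\frac{G^2\delta}{2\mu_F\kappa}\quad\text{in (2)}.\tag{3}
$$

**On the error floor.** In the setting of (3), one round reaches any target $\epsilon>0$ once $\delta\le\kappa\epsilon/(3G^2)$. Take $\gamma=\min\{1/L_F,\epsilon/(3L_F\nu^2)\}$ and $T\ge6\Delta/(\gamma\epsilon)$. Then each term of (1) is at most $\epsilon/3$. In the balanced design, class mismatch multiplies the floor by $(C-1)/(k-1)$ and adds no further term.

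**Several rounds.** The earlier theorem treats a single round. Because our floor is proportional to a risk, it can be iterated. A student $\theta$ gives each client a warm start $q_{iy}\propto A_{iy}f_y(x,\theta)$, which is the usual prior correction (Saerens et al., 2002). Let $\delta[\theta]$ be the local excess risk of these warm starts.

**Corollary 4.4 (Linear convergence over rounds).** Assume the setting of (3), the PL condition, and that $F^*$ equals the Bayes risk. In round $n$, let Stage 2 take $T$ steps from a common student $\theta^{(n)}$ to $\theta^{(n+1)}$. Suppose that, conditionally on the past, Stage 1 of this round achieves local excess risk at most $\frac{\mu_F\kappa}{G^2}\delta[\theta^{(n)}]+\delta_\infty$. Then, with $\rho=(1-\gamma\mu_F)^T$,

$$
\mathbb E[F(\theta^{(n)})-F^*]\le\Big(\frac{1+\rho}2\Big)^n\big(F(\theta^{(0)})-F^*\big)+\frac{L_F\gamma\nu^2+G^2\delta_\infty/\kappa}{\mu_F}.
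$$

When $\nu=\delta_\infty=0$, a fixed factor of local progress per round gives linear convergence to $F^*$ itself.

### 4.4 Matching lower bounds

A *prediction-based method* is any randomized procedure that is given the model, the public distribution, the label histograms, the functions $q_i$, and the exact joint law of $(I,Y,q_1(X),\dots,q_M(X))$. Its computation is unlimited. This class includes Stage 2 with any rule discussed above. It also includes rules that use exact logit densities, and aggregators fitted to labeled client predictions.

**Theorem 4.5 (Optimality of the floor).** Fix the label histograms, $G,\mu>0$ and $\epsilon\in(0,1)$. Consider any one of the following cases.

- **(a)** $\omega>0$ and $\Lambda=1/\kappa$, with the constraints $\delta\le d$ and $\iota=0$.
- **(b)** $0<\omega<1/2$ and $\Lambda=(1-2\omega)/(2\omega)$, with the constraints $\delta=0$ and $\iota\le d$.
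- **(c)** $\omega=0$ and $\Lambda>0$ is arbitrary, with the constraints $\delta\le d$ and $\iota=0$.

For every sufficiently small $d>0$, there are two problems with these histograms and constraints such that every prediction-based method, on at least one of them, returns $\hat\theta$ with

$$
\mathbb E\|\nabla F(\hat\theta)\|^2=2\mu\,\mathbb E[F(\hat\theta)-F^*]\ge(1-\epsilon)\,G^2\Lambda d .
$$

Both problems have matched public data and a one-dimensional quadratic $F$ with $L_F=\mu_F=\mu$. Their score energy is at most $G^2$ on an interval containing $\theta_0=0$ and both minimizers. In (a) and (b), CLA and PWA with exact gradients satisfy Assumptions A.1–A.3.

Part (a) matches both floors in (3), including the constant. For $\omega\le1/4$, parts (a) and (b) give, to leading order, the lower bound

$$G^2\max\Big\{\frac{\delta}{2\omega},\frac{\iota}{4\omega}\Big\}\ge \frac{G^2(\delta+\iota)}{6\omega}.$$

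Hence PWA is optimal within a factor of 24 in that range. By part (c), no floor proportional to $\delta$ is possible when $\omega=0$.

### 4.5 Limitations

Our rules require clients to disclose their label histograms. The condition $\omega>0$ fails for very sparse assignments, such as 20 clients holding 2 of 10 classes each. The lower bounds are for small $\delta$ and $\iota$. They are worst-case over Stage 1 predictors and over possibly misspecified student models, and they do not cover methods that learn input densities. For unmatched public data, we assume a bounded density ratio and the alignment term $b^2$ remains. We report no experiments.

## 5 Conclusion

Under label shift, the bias that class mismatch causes in FD can be removed by the aggregation rule whenever each pair of classes shares a client. With matched public data, the remaining stationarity floor is $G^2\delta/\kappa$, and no prediction-based method improves it to leading order. Under general heterogeneity, Perron weights give a floor of order $G^2(\delta+\iota)/\omega$.

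---

# Supplementary Material

## A Theoretical Analysis (Lemmas and Proofs)

### A.1 Notation

The following objects refer to a fixed input $x$ and a fixed outcome of Stage 1.

| Symbol | Meaning |
|---|---|
| $P_{iy}$, $w_i^*$ | $\mathbb P(I=i,Y=y\mid X=x)$ and $\sum_yP_{iy}$ |
| $\delta(x)$ | $\sum_{i,y}P_{iy}\log\big(P_{iy}/(w_i^*q_{iy})\big)$, with expectation $\delta$ |
| $\iota(x)$ | $\sum_{i,y}P_{iy}\log\big(P_{iy}/(A_{iy}p_y^*)\big)$, with expectation $\iota$ |
| $D_i$ | $\operatorname{diag}(\sqrt{A_{i1}},\dots,\sqrt{A_{iC}})$ |
| $\Pi_i$ | the orthogonal projector $\mathrm{Id}-\sqrt{q_i}\sqrt{q_i}^{\top}$ |
| $H$ | $\mathrm{Id}-K^\top K$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$ |

Under label shift, $P_{iy}=A_{iy}p_y^*$ for almost every $x$. The $i$-th row of $K$ is $D_i\sqrt{q_i}$, and $\sum_iD_i^2=\mathrm{Id}$. Hence

$$
H=\sum_iD_i\Pi_iD_i,\qquad0\preceq H\preceq\mathrm{Id}.\tag{4}
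$$

### A.2 Assumptions

Assumptions A.1–A.3 are those of Kovalchuk et al., with the teacher held fixed during Stage 2. As in their analysis, gradients may be taken under expectations.

**Assumption A.1 (Geometry).** $\nabla F$ is $L_F$-Lipschitz. When PL is invoked, $\|\nabla F\|^2\ge2\mu_F(F-F^*)$ with $0<\mu_F\le L_F$.

**Assumption A.2 (Noise).** Conditionally on the past, $g_t$ has mean $\nabla J_{\rm agg}(\theta_t)$ and mean squared deviation at most $\nu^2$.

**Assumption A.3 (Score energy).** Let $S(x,\theta)$ have rows $\nabla_\theta\log f_y(x,\theta)^\top$. The score energy at $\theta$ is $\mathbb E_{x\sim\mathcal P_{\rm pub}}\|S(x,\theta)\|_F^2$. Conditionally on everything before Stage 2, its expectation at each $\theta_t$ is at most $G^2$.

**Assumption A.4 (Unmatched public data only).** $\mathcal P_{\rm pub}$ has density at most $R$ with respect to the law of $X$. Let $J_*$ be $J_{\rm agg}$ with teacher $p^*$. For some $c\in[0,1)$ and $b\ge0$, the alignment condition of Kovalchuk et al. holds for all $t$:

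$$\mathbb E\|\nabla J_*(\theta_t)-\nabla F(\theta_t)\|^2\le c\,\mathbb E\|\nabla F(\theta_t)\|^2+b^2.$$

### A.3 A spectral bound for arbitrary predictions

Let $h$ be a real vector with zero sum, and let $p,r$ be probability vectors. We use three standard facts:

$$
\|h\|^2\le\tfrac12\|h\|_1^2,\qquad 
\tfrac14\|p-r\|_1^2\le1-\langle\sqrt p,\sqrt r\rangle^2,\qquad 
\|Ah\|_1\le(1-\omega)\|h\|_1.\tag{5}
$$

The first holds because the positive and negative parts of $h$ each have mass $\|h\|_1/2$. The second is Cauchy–Schwarz applied to $p-r=(\sqrt p-\sqrt r)(\sqrt p+\sqrt r)$. The third is Dobrushin's inequality. To check it, write $h=\sum_{y,y'}h_y^+h_{y'}^-(e_y-e_{y'})/\|h^+\|_1$ and use $\|A(e_y-e_{y'})\|_1\le2(1-\omega)$.

**Lemma A.5.** For all probability vectors $q_1,\dots,q_M$, we have $\lambda_1+\lambda_2\ge\omega$.

*Proof.* Let the columns of $U\in\mathbb R^{C\times2}$ be orthonormal eigenvectors for $\lambda_1,\lambda_2$. Define the complex numbers

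$$z_y=\tfrac12\big(U_{y1}+\mathrm i\,U_{y2}\big)^2.$$

Orthonormality gives $\sum_yz_y=0$ and $\sum_y|z_y|=1$.

A symmetric $2\times2$ matrix $N$ has largest eigenvalue $\frac12(N_{11}+N_{22})+\big|\frac12(N_{11}-N_{22})+\mathrm iN_{12}\big|$. Apply this to $N=U^\top D_i^2U$. Since $\sqrt{q_i}$ is a unit vector,

$$
\|U^\top D_i\sqrt{q_i}\|^2\le\lambda_{\max}(U^\top D_i^2U)=\sum_yA_{iy}|z_y|+|(Az)_i|.
$$

Summing over $i$ gives

$$
\lambda_1+\lambda_2=\operatorname{tr}(U^\top HU)=2-\sum_i\|U^\top D_i\sqrt{q_i}\|^2\ge1-\|Az\|_1 .
$$

For each real $t$, the vector $\operatorname{Re}(e^{\mathrm it}z)$ has zero sum. By (5),

$$\|\operatorname{Re}(e^{\mathrm it}Az)\|_1\le(1-\omega)\|\operatorname{Re}(e^{\mathrm it}z)\|_1.$$

Integrate over $t$, using $\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm it}\xi)|\,dt=4|\xi|$ for $\xi\in\mathbb C$. This yields $\|Az\|_1\le1-\omega$. ∎

For probability vectors $p,r$ with $r>0$, define $D(p,r)=\mathrm{KL}(p\|r)-\mathrm{KL}(Ap\|Ar)$.

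**Lemma A.6.** For every $A$, including the case $\omega=0$, we have $\omega\le\kappa\le2\omega$. If the nonzero entries of $A$ are equal, then $\kappa=\omega$. Moreover,

$$
D(p,r)\ge\kappa\|p-r\|^2,\qquad D(p,r)\ge\omega\,\mathrm{KL}(p\|r).\tag{6}
$$

The last inequality is due to Cohen et al. (1993). It also follows from the argument below.

*Proof.* Apply Lemma A.5 with $q_{iy}=A_{iy}r_y/(Ar)_i$. For any $h$ and $z=h/\sqrt r$, we then have $z^\top Hz=Q(r,h)$. Taking $h=r$ shows that $\lambda_1=0$, with eigenvector $\sqrt r$. Hence $\lambda_2\ge\omega$. If $\sum_yh_y=0$, then $z\perp\sqrt r$, so Cauchy–Schwarz and (5) give

$$
Q(r,h)\ge\omega\sum_y\frac{h_y^2}{r_y}\ge\omega\|h\|_1^2\ge2\omega\|h\|^2.\tag{7}
$$

This proves $\kappa\ge\omega$.

Relabel the classes so that the pair $\{1,2\}$ attains $\omega$. Let $r\to(e_1+e_2)/2$ through positive vectors, and omit clients with $A_{i1}=A_{i2}=0$ from the sums. Then

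$$
\frac{Q(r,e_1-e_2)}{4}\longrightarrow1-\frac12\sum_i\frac{(A_{i1}-A_{i2})^2}{A_{i1}+A_{i2}}=\sum_i\frac{2A_{i1}A_{i2}}{A_{i1}+A_{i2}}=:\bar\omega.\tag{8}
$$

Thus $\kappa\le\bar\omega$. Comparing terms gives $\omega\le\bar\omega\le2\omega$, and $\bar\omega=\omega$ when the nonzero entries agree.

Finally, put $h=p-r$. Taylor's formula along the segment from $r$ to $p$ gives

$$
D(p,r)=\int_0^1(1-t)\,Q(r+th,h)\,dt,\qquad 
\mathrm{KL}(p\|r)=\int_0^1(1-t)\sum_y\frac{h_y^2}{r_y+th_y}\,dt.
$$

These identities extend to boundary points $p$ by continuity. The definition of $\kappa$ and (7) now give (6). ∎

### A.4 Proof of Lemma 4.1 (teacher MSE)

**CLA is well defined.** Let $\operatorname{osc}(z)=\max z-\min z$. The map $\mathcal T(z)=s+A^\top\log(Ae^z)$ commutes with adding a constant to all coordinates. Every entry of $g=\log(Ae^z)-\log(Ae^{z'})$ lies between $\min(z-z')$ and $\max(z-z')$. Any two columns of $A$ are within total variation $1-\omega$. Therefore

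$$
\operatorname{osc}(\mathcal Tz-\mathcal Tz')=\operatorname{osc}(A^\top g)\le(1-\omega)\operatorname{osc}(g)\le(1-\omega)\operatorname{osc}(z-z').
$$

Banach's theorem gives a unique fixed point modulo constants, and the iteration converges to it geometrically. Its softmax $r=p_{\rm agg}(x)$ is positive. The fixed-point equation says that, for some $\ell\in\mathbb R$,

$$
\sum_iA_{iy}\log\frac{A_{iy}r_y}{(Ar)_i\,q_{iy}}=\ell\qquad\text{for every }y.\tag{9}
$$

**Part (a).** For a probability vector $p$, define

$$
\Phi(p)=\sum_{i,y}A_{iy}p_y\log\frac{A_{iy}p_y}{(Ap)_i\,q_{iy}}.
$$

This is the KL divergence between two distributions on pairs $(i,y)$, so $\Phi\ge0$. Split the logarithm as

$$\log\frac{p_y}{r_y}-\log\frac{(Ap)_i}{(Ar)_i}+\log\frac{A_{iy}r_y}{(Ar)_iq_{iy}}.$$

By (9), $\Phi(p)=D(p,r)+\ell$. Taking $p=r$ shows that $\ell\ge0$. Under label shift $\Phi(p^*)=\delta(x)$, and hence $D(p^*,r)\le\delta(x)$. Apply (6) and take expectations.

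**Part (b).** Put $u=\sqrt{p^*}$, and now let $r$ be the output of PWA.

*Step 1: bound $u^\top Hu$.* Since $\sqrt{w^*}$ is a unit vector, Jensen's inequality gives

$$
\|Ku\|\ge\langle\sqrt{w^*},Ku\rangle\ge\sum_{P_{iy}>0}P_{iy}\sqrt{\frac{w_i^*q_{iy}}{P_{iy}}\cdot\frac{A_{iy}p_y^*}{P_{iy}}}\ge e^{-(\delta(x)+\iota(x))/2}.
$$

Thus $u^\top Hu=1-\|Ku\|^2\le\delta(x)+\iota(x)$.

*Step 2: compare $r$ with $v^2$.* We have $\|Kv\|^2=1-\lambda_1$ and $K^\top\sqrt w=\sqrt{1-\lambda_1}\,v$. By Cauchy–Schwarz and $\sum_iA_{iy}=1$,

$$
\sqrt{1-\lambda_1}\,v_y=\sum_i\sqrt{A_{iy}}\sqrt{w_iq_{iy}}\le\sqrt{r_y}.\tag{10}
$$

*Step 3: combine.* Let $\phi\in[0,\pi/2]$ be the angle between $u$ and $v$. By Lemma A.5 and (4), $\omega/2\le\lambda_2\le1$. Using (5) and (10),

$$
\tfrac14\|p^*-r\|_1^2\le1-(1-\lambda_1)\cos^2\phi=\sin^2\phi+\lambda_1\cos^2\phi\le\frac{\lambda_2\sin^2\phi+\lambda_1\cos^2\phi}{\lambda_2}\le\frac{2\,u^\top Hu}{\omega}.
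$$

By (5) and Step 1, $\|p^*-r\|^2\le4(\delta(x)+\iota(x))/\omega$. Take expectations.

**Part (c).** By (10), $r=(1-\lambda_1)v^2+\lambda_1r'$ for some probability vector $r'$. Using (5) and $1-\sin\phi\le\cos\phi$,

$$\tfrac12\|p^*-r\|_1\le(1-\lambda_1)\sin\phi+\lambda_1\le\sin\phi+\lambda_1\cos\phi.$$

Also $\|Hu\|^2\ge\lambda_2^2\sin^2\phi+\lambda_1^2\cos^2\phi$. Cauchy–Schwarz and (5) therefore give

$$
\|p^*-r\|^2\le2\big(1+\lambda_2^{-2}\big)\|Hu\|^2\le\frac{10}{\omega^2}\|Hu\|^2.\tag{11}
$$

By (4), $Hu=\sum_iD_i\xi_i$ with $\xi_i=\Pi_iD_iu$. Moreover $\sum_i\|\xi_i\|^2=u^\top Hu\le\delta(x)$. For fixed $x$, the vectors $\xi_i$ are pairwise independent. Coordinatewise Cauchy–Schwarz gives $\|\sum_iD_ia_i\|^2\le\sum_i\|a_i\|^2$ for any vectors $a_i$. Taking expectations over Stage 1,

$$
\mathbb E\|Hu\|^2=\Big\|\sum_iD_i\mathbb E\xi_i\Big\|^2+\sum_i\mathbb E\|D_i(\xi_i-\mathbb E\xi_i)\|^2\le\sum_i\|\mathbb E\xi_i\|^2+\chi_A\,\mathbb E\delta(x).
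$$

Under label shift, $D_iu=\sqrt{w_i^*}\sqrt{q_i^*}$. Put $o_i=\sqrt{q_i}-\sqrt{q_i^*}$ and $d_i=-\langle o_i,\sqrt{q_i^*}\rangle\ge0$. Then $\xi_i=\sqrt{w_i^*}\,(d_i\sqrt{q_i}-o_i)$ and $\mathbb Ed_i\le\|\mathbb Eo_i\|$. It follows that $\|\mathbb E\xi_i\|^2\le4w_i^*\|\mathbb Eo_i\|^2$. Since $\mathbb E_X\sum_iw_i^*\|\mathbb Eo_i\|^2=B_{\rm loc}^2$, averaging (11) proves the claim. ∎

### A.5 Proof of Proposition 4.2

Let $X$ be uniform on the seven vectors in $\{1,8\}^3\setminus\{(8,8,8)\}$, and let $p^*(x)\propto x$. Given $(X,Y)$, draw $I$ uniformly from $\{1,2,3\}\setminus\{Y\}$. By symmetry $Y$ and $I$ are uniform. We have $\iota=0$, $\omega=1/2$ and $w_i^*=(1-p_i^*)/2$. Take $q_i=q_i^*$, so that $\delta=0$.

Consider $x_1=(1,1,1)$, $x_2=(1,1,8)$ and $x_3=(1,8,8)$. Client 3 makes the same prediction at $x_1$ and $x_2$. So does client 2 at $x_2$ and $x_3$, and client 1 at $x_3$ and $x_1$. Every self-scored rule therefore satisfies

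$$
\frac{w_3(x_1)}{w_1(x_1)}\cdot\frac{w_2(x_2)}{w_3(x_2)}\cdot\frac{w_1(x_3)}{w_2(x_3)}=1.
$$

For $w^*$ the same product is $1\cdot\frac92\cdot\frac{16}9=8$. Write $w_i=(1+a_i)w_i^*$. At one of the three inputs, some ratio $(1+a_i)/(1+a_j)$ is at most $1/2$. At that input, $\max_i|a_i|\ge1/3$.

Let $d_y=(p_{\rm agg})_y/p_y^*-1$ there. Direct substitution gives $d_y=\frac12\sum_{i\ne y}a_i$, and hence $a_i=\sum_{y\ne i}d_y-d_i$. At all three inputs $\|1/p^*\|<18$. Therefore

$$\tfrac13\le\|d\|_1\le18\,\|p_{\rm agg}-p^*\|.$$

The input has probability $1/7$, so $\varepsilon_{\rm teach}\ge c_0$.

With free logits, stationarity of $J_{\rm agg}$ means $f=p_{\rm agg}$ at every input. Pinsker's inequality and (5) then give $F-F^*=\mathbb E\,\mathrm{KL}(p^*\|p_{\rm agg})\ge c_0$. ∎

### A.6 Convergence rates

**Proof of Theorem 4.3.** Let $\beta_t=\nabla J_{\rm agg}(\theta_t)-\nabla F(\theta_t)$.

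*Step 1: the bias.* We have $\nabla J_{\rm agg}-\nabla J_*=\mathbb E_{x\sim\mathcal P_{\rm pub}}[S^\top(p^*-p_{\rm agg})]$. Apply Cauchy–Schwarz in $x$, then Assumption A.3 with the teacher fixed, and then average over Stage 1:

$$
\mathbb E\|\nabla J_{\rm agg}(\theta_t)-\nabla J_*(\theta_t)\|^2\le G^2\,\mathbb E\,\mathbb E_{x\sim\mathcal P_{\rm pub}}\|p_{\rm agg}(x)-p^*(x)\|^2\le RG^2\mathcal E.
$$

For matched public data, $R=1$ and $F-J_*$ is constant. Otherwise use Assumption A.4 together with $\|a+a'\|^2\le(1+\alpha)\|a\|^2+(1+1/\alpha)\|a'\|^2$. In both cases $m<1$ and

$$\mathbb E\|\beta_t\|^2\le m\,\mathbb E\|\nabla F(\theta_t)\|^2+\zeta^2.$$

*Step 2: descent.* This step follows Ajalloeian and Stich (2020). By smoothness, Assumption A.2 and $\gamma L_F\le1$, the conditional expectation of $F(\theta_{t+1})-F(\theta_t)$ is at most

$$
-\gamma\langle\nabla F,\nabla J_{\rm agg}\rangle+\frac\gamma2\|\nabla J_{\rm agg}\|^2+\frac{L_F\gamma^2\nu^2}2=-\frac\gamma2\|\nabla F\|^2+\frac\gamma2\|\beta_t\|^2+\frac{L_F\gamma^2\nu^2}2,
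$$

with all gradients evaluated at $\theta_t$. Step 1 then gives

$$
\mathbb EF(\theta_{t+1})\le\mathbb EF(\theta_t)-\frac{\gamma(1-m)}2\mathbb E\|\nabla F(\theta_t)\|^2+\frac\gamma2\big(L_F\gamma\nu^2+\zeta^2\big).
$$

Summing over $t<T$ proves (1). Under PL, put $\rho=(1-\gamma\mu_F(1-m))^T$. Unrolling the same inequality gives

$$
\mathbb E[F(\theta_T)-F^*]\le\rho\Delta+(1-\rho)\frac{L_F\gamma\nu^2+\zeta^2}{2\mu_F(1-m)},\tag{12}
$$

which implies (2). ∎

**Proof of Corollary 4.4.** Under label shift, substituting the warm starts into $\delta(x)$ gives

$$\delta[\theta]=\mathbb E\,D\big(p^*(X),f(X,\theta)\big)\le\mathbb E\,\mathrm{KL}\big(p^*(X)\|f(X,\theta)\big)=F(\theta)-F^*.$$

Write $E_n=\mathbb E[F(\theta^{(n)})-F^*]$. Apply (12) conditionally on the past and take expectations:

$$
E_{n+1}\le\frac{1+\rho}2E_n+\frac{1-\rho}2\cdot\frac{L_F\gamma\nu^2+G^2\delta_\infty/\kappa}{\mu_F}.
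$$

Iterating proves the claim. ∎

### A.7 Proof of Theorem 4.5 (lower bounds)

*Step 1: a hard direction.* For a positive probability vector $r$, let $\mathbb E_0$ denote expectation over $(I,Y)$ under the law $A_{iy}r_y$. For a function $\psi(I,Y)$ with $\mathbb E_0\psi=0$, set $h_y=\mathbb E_0[\psi\,\mathbf 1\{Y=y\}]$. Note that $\sum_yh_y=0$. Fix $\epsilon'=\epsilon/3$. We choose $r$, $\psi$ and a number $V>0$ such that

$$
2\|h\|^2/V\ge(1-\epsilon')\Lambda.\tag{13}
$$

In cases (a) and (c), take $(r,h)$ nearly attaining $\kappa$, and let $\psi=h_Y/r_Y$. Then $\psi$ depends only on $Y$, and $\mathbb E_0\operatorname{Var}(\psi\mid I)=Q(r,h)$. We can choose a positive $V\ge Q(r,h)$ satisfying (13). In case (c) this uses $\kappa=0$, which follows from Lemma A.6.

In case (b), let the pair $\{1,2\}$ attain $\omega$ and take $r_1=r_2$. Put

$$t=\mathbf 1\{Y=1\}-\mathbf 1\{Y=2\},\qquad\psi=\mathbb E_0[t\mid I],\qquad N=\mathbb E_0\psi^2/(2r_1).$$

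Then $\psi$ depends only on $I$. Since $h_1-h_2=\mathbb E_0[\psi t]=2r_1N$, we have $\|h\|^2\ge2r_1^2N^2$. Also

$$\mathbb E_0\operatorname{Var}(\psi\mid Y)\le\mathbb E_0(\psi-Nt)^2=2r_1N(1-N)=:V.$$

Thus $2\|h\|^2/V\ge2r_1N/(1-N)$. As $r\to(e_1+e_2)/2$, the computation in (8) gives $N\to1-\bar\omega\in(0,1)$. The lower bound tends to $(1-\bar\omega)/\bar\omega\ge\Lambda$, so (13) holds for a suitable $r$.

*Step 2: two indistinguishable problems.* Fix $0<a<\min_y\pi_y$ and let $p^0=(\pi-ar)/(1-a)$, a positive probability vector. There are three inputs $x_{+1},x_{-1},x_0$, with probabilities $a/2,\,a/2,\,1-a$. For small $\eta>0$, problem $\sigma\in\{\pm1\}$ is defined by

$$
P_{iy}(x_s)=A_{iy}r_y\big(1+s\sigma\eta\,\psi(i,y)\big)\quad(s=\pm1),\qquad P_{iy}(x_0)=A_{iy}p^0_y .
$$

In both problems $(I,Y)$ has law $A_{iy}\pi_y$. So $I$ is uniform and the histograms are as prescribed. Also $p^*(x_s)=r+s\sigma\eta h$. Let the public data be matched, and let the clients predict

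$$q_{iy}(x_{\pm1})=A_{iy}r_y/(Ar)_i,\qquad q_i(x_0)=q_i^*(x_0).$$

The predictions agree at $x_{+1}$ and $x_{-1}$, where the perturbations cancel. Hence the joint law of $(I,Y,q_1(X),\dots,q_M(X))$ does not depend on $\sigma$.

We have $\delta(x_0)=\iota(x_0)=0$. For a mean-zero function $g$ of $(I,Y)$,

$$\mathbb E_0[(1+\eta g)\log(1+\eta g)]=\tfrac12\eta^2\,\mathbb E_0g^2+O(\eta^3).$$

Apply this to $\pm\psi$ and to its conditional means given $I$ and given $Y$. Subtracting gives

$$
\delta=\tfrac12a\eta^2\,\mathbb E_0\operatorname{Var}(\psi\mid I)+O(\eta^3),\qquad
\iota=\tfrac12a\eta^2\,\mathbb E_0\operatorname{Var}(\psi\mid Y)+O(\eta^3).
$$

In addition, $\iota$ is exactly zero if $\psi$ depends only on $Y$, and $\delta$ is exactly zero if $\psi$ depends only on $I$. Choose $\eta$ by

$$
a\eta^2V/2=(1-\epsilon')d.\tag{14}
$$

The constraints of the theorem then hold for all sufficiently small $d$.

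*Step 3: the model.* Choose $\tau>0$ with $a\tau^2\|h\|^2=(1-\epsilon')G^2$. For $\theta\in\mathbb R$ and $s=\pm1$, set

$$f(x_s,\theta)=\operatorname{softmax}(s\tau\theta h),\qquad Z(\theta)=\frac a2\sum_{s=\pm1}\log\sum_ye^{s\tau\theta h_y}.$$

The function $Z$ is smooth, even, and of at most linear growth. So there is a constant $c_1$ with $c_1+\mu\theta^2/2-Z(\theta)>0$ for all $\theta$.

As $p$ moves along the open segment from $p^0$ to $e_1$, the value $\mathrm{KL}(p^0\|p)$ increases from $0$ to $\infty$ with positive derivative. Let $f(x_0,\theta)$ be the unique point of that segment satisfying

$$(1-a)\,\mathrm{KL}\big(p^0\|f(x_0,\theta)\big)=c_1+\mu\theta^2/2-Z(\theta).$$

This is a smooth, even function of $\theta$. The model depends on neither $\sigma$ nor $\eta$. Adding the cross-entropies at the three inputs gives

$$
F_\sigma(\theta)=\text{const}+\frac\mu2\theta^2-\sigma\beta\theta,\qquad\beta=a\tau\eta\|h\|^2.
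$$

At $\theta=0$ the score is $s\tau h$ at $x_s$ and zero at $x_0$. The score energy there is $(1-\epsilon')G^2$. By continuity it is at most $G^2$ on a fixed interval around $0$. For small $d$, this interval contains both minimizers $\pm\beta/\mu$.

CLA and PWA each give the same teacher at $x_{+1}$ and $x_{-1}$, so their $J_{\rm agg}$ is even. Exact gradient descent from $0$ therefore stays at $0$, and Assumptions A.1–A.3 hold.

*Step 4: conclusion.* A prediction-based method receives identical information in the two problems. Its output $\hat\theta$ therefore has the same law in both. For every $\theta$,

$$\tfrac12\sum_{\sigma=\pm1}F_\sigma'(\theta)^2=\mu^2\theta^2+\beta^2\ge\beta^2.$$

So $\mathbb EF_\sigma'(\hat\theta)^2\ge\beta^2$ for at least one $\sigma$. By the choice of $\tau$, (13) and (14),

$$
\beta^2=(1-\epsilon')G^2a\eta^2\|h\|^2\ge(1-\epsilon')^3G^2\Lambda d\ge(1-\epsilon)G^2\Lambda d.
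$$

Finally, $F_\sigma$ is quadratic, so $(F_\sigma')^2=2\mu(F_\sigma-F_\sigma^*)$. ∎
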